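\documentclass[11pt]{article}

\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newenvironment{Proof}{\noindent\textsc{Proof.}}{\mbox{ }\hfill$\Box$\vspace{2mm}}

\newcommand{\re}{\mathbb{R}}
\newcommand{\T}{\Theta}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Penv}{\mathcal{P}_{\mathrm{env}}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Sharp Range of Validity of Affine Envelope Methods for
Variational Problems with Convexity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ekeland and Moreno-Bromberg minimize integral functionals over convex functions
with bounded gradients by means of finite affine envelopes. We determine how far
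this can go without the gradient bound. Let the cost be convex in the gradient,
with growth between the powers $1<p\le q$, and $\alpha$-H\"older in the space
variable. Let the domain be convex and of class $C^{1,\beta}$ in $\re^n$, $n\ge2$,
with no boundary conditions imposed. We prove that finite envelopes approach the
infimum of every such problem if and only if
\[
(n+\beta)\left(q/p-1\right)\le\max\{\beta q,\ \alpha(1+\beta)\}.
\]
Here $\alpha,\beta\in[0,1]$; the value $\alpha=0$ allows measurable costs and
$\beta=0$ allows corners. Beyond this range we construct Lavrentiev gaps within the
class of convex functions. On a cube they occur for $p=2$ and every $q>2$, even if
the admissible functions are uniformly bounded.
\end{abstract}

\section{Introduction}

A monopolist who screens agents with linear preferences solves a variational problem
over convex functions \cite{MR,RC}. The unknown is the agents' indirect utility, and
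its gradient is the product that each of them buys. A finite catalogue corresponds to
a maximum of finitely many affine functions, which we call a finite affine envelope.
Ekeland and Moreno-Bromberg \cite{EM} built an algorithm on such envelopes. They
proved that it produces a minimizing sequence when the gradients are confined to a
compact set. They also suggested \cite[Remark 2.3]{EM} that it extends to more general
Lagrangians, provided that the candidate minimizers are uniformly bounded.

When the gradients are unbounded, it is no longer clear that finite envelopes contain
a minimizing sequence at all. If they do not, the problem has a Lavrentiev gap
\cite{Lav}, and no choice of nodes or of discrete program can help. This difficulty is
different from the one that Chon\'e and Le Meur \cite{CL} found for conformal finite
elements, since envelopes are dense among convex functions. It is also outside the
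scope of later convergence results. M\'erigot and Oudet \cite{MO} work under a
Lipschitz bound, and Aguilera and Morin \cite{AM} assume that the functional is
continuous on $H^1$. The regularity theorems of Carlier and Lachand-Robert \cite{CLR}
and of Chen, Figalli and Zhang \cite{CFZ} concern functionals of quadratic type.

Without the convexity constraint, Lavrentiev gaps have been studied in depth for
integrands that grow between two powers $p\le q$ and are $\alpha$-H\"older in the space
variable, beginning with Zhikov \cite{Z}. For the model
$|\xi|^p+a(\theta)|\xi|^q$ there is no gap when $q/p\le1+\alpha/n$, by work of
Esposito, Leonetti and Mingione \cite{ELM}, nor when $q\le p+\alpha$ \cite{CM,BGS}.
Examples with a gap are given in \cite{ELM} and by Balci, Diening and Surnachev
\cite{BDS}. The latter cover every pair $1<p<q$ if $\alpha$ is small. These examples
rely on interior singularities, which convex functions cannot have. We know of no
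earlier result on the threshold under a convexity constraint.

In this paper we find that threshold for the Lagrangian of \cite{EM} with a cost that
may depend on the agent's type. It turns out to depend on the smoothness of the
domain. In dimension $n\ge2$ the two extreme cases are as follows.
\begin{itemize}
\item On a cube, which is the domain used in \cite{EM}, all costs with exponents
$(p,q,\alpha)$ are free of a gap exactly when $q/p\le1+\alpha/n$.
\item On a ball, and for $q\ge2$, they are all free of a gap exactly when
\[
\frac1p-\frac1q\le\frac1{n+1}.
\]
The exponent $\alpha$ plays no role. Measurable dependence on the type is enough
inside this range, and Lipschitz dependence is not enough outside it.
\end{itemize}
The positive result rests on a geometric estimate: on a smooth domain, the large
gradients of a convex function in $W^{1,p}$ must point close to the outer normal. The
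examples rest on the fact that the level sets of a convex function can force it to be
steep. This fact goes back to de Finetti \cite{dF} and underlies Debreu's least concave
utilities \cite{D}; see also Kannai \cite{K}. We need a quantitative version of it,
repeated at all scales near a boundary point.

Section \ref{setting} fixes the notation and states the main theorem. In Section
\ref{approx} we identify the limit of the algorithm and prove the absence of a gap.
The examples are built in Section \ref{examples}. Our conclusions follow, and the
gradient estimates are proved in the appendix.

\section{Setting}\label{setting}

The following data are fixed.
\begin{itemize}
\item $n\ge2$, $1<p\le q<\infty$, $\alpha,\beta\in[0,1]$, and $d:=n+\beta$.
\item $\T\subset\re^n$ is bounded, open and convex. By convention, every such set is
of class $C^{1,0}$.
\item $L(\theta,z,\xi)=z-\theta\cdot\xi+C(\theta,\xi)$, where the {\sc cost}
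$C:\T\times\re^n\to\re$ is measurable in $\theta$ and convex in $\xi$.
\item $\CC:=\{v\in W^{1,p}(\T)\mid v\ge0,\ v\mbox{ convex}\}$, and $\EE\subset\CC$
consists of those functions that are maxima of finitely many affine functions.
\item $I[v]:=\int_\T L(\theta,v,\nabla v)\,d\theta$.
\end{itemize}
We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ that depends only on the fixed
data, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

\begin{definition}
The cost has exponents $(p,q,\alpha)$ if, for some $\Lambda\ge1$ and all
$\theta,\theta',\xi$,
\begin{align}
C(\theta,\xi)&\ge\Lambda^{-1}|\xi|^p-\Lambda,\label{H1}\\
C(\theta,\xi)&\le\Lambda(1+|\xi|^q),\label{H2}\\
|C(\theta,\xi)-C(\theta',\xi)|&\le\Lambda|\theta-\theta'|^\alpha(1+|\xi|^q).\label{H3}
\end{align}
\end{definition}
For $\alpha=0$, condition (\ref{H3}) follows from the other two after enlarging
$\Lambda$. We compare the values
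\[
\PP:=\inf_{v\in\CC}I[v]\qquad\mbox{and}\qquad\Penv:=\inf_{v\in\EE}I[v],
\]
and we say that there is a {\sc gap} if $\PP<\Penv$.

\begin{thm}\label{main}
The equality $\PP=\Penv$ holds for all bounded convex domains of class $C^{1,\beta}$
and all costs with exponents $(p,q,\alpha)$ if and only if
\begin{equation}\label{range}
(n+\beta)\left(\frac qp-1\right)\le\max\{\beta q,\ \alpha(1+\beta)\}.
\end{equation}
When (\ref{range}) fails, there is a gap for a continuous cost that is strictly convex
and $C^1$ in $\xi$. The domain can be a cube if $\beta=0$ and a ball if $\beta=1$.
\end{thm}
The two directions are Theorems \ref{nogap} and \ref{gap}. Both use the following
observation.

\begin{prop}\label{lip}
If $C$ is bounded on bounded subsets of $\T\times\re^n$, then $\Penv$ is the infimum
of $I$ over the Lipschitz functions in $\CC$.
\end{prop}
\begin{Proof}
The elements of $\EE$ are Lipschitz. Let $v\in\CC$ be Lipschitz. Choose supporting
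affine functions of $v$ at a dense sequence of points, and let $v_j$ be the maximum of
$0$ and the first $j$ of them. Then $v_j\to v$ uniformly, so $\nabla v_j\to\nabla v$
almost everywhere \cite[Theorem 24.5]{R}. The gradients are uniformly bounded, hence
$I[v_j]\to I[v]$.
\end{Proof}

\section{Description of the Approximation}\label{approx}

We first check that $\Penv$ is the value that the algorithm of \cite{EM} computes when
its gradient bound is relaxed. Fix $M>0$ and proceed as follows.
\begin{enumerate}
\item Take a cubical grid with side proportional to $1/k$. Let $\theta_i$ be the
centers of the cells that lie in $\overline\T$.
\item Minimize the cell volume times $\sum_iL(\theta_i,v_i,D_i)$, subject to
\[
v_i\ge0,\qquad|D_i|\le M,\qquad v_j\ge v_i+D_i\cdot(\theta_j-\theta_i).
\]
\item Return $v_{k,M}(\theta):=\max\{0,\ \max_i(v_i+D_i\cdot(\theta-\theta_i))\}$.
\end{enumerate}
The zero function is included in the last step so that $v_{k,M}\in\EE$. The next proof
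is essentially the one in \cite{EM}.

\begin{prop}\label{algo}
If $C$ is continuous on $\overline\T\times\re^n$, then
\[
\lim_{M\to\infty}\ \lim_{k\to\infty}I[v_{k,M}]=\Penv.
\]
\end{prop}
\begin{Proof}
Suppose that $M$-Lipschitz convex functions $f_k$ converge uniformly to $f$, and choose
$D_i\in\partial f_k(\theta_i)$. The step functions equal to $D_i$ on the $i$-th cell
converge to $\nabla f$ wherever $f$ is differentiable \cite[Theorem 24.5]{R}. So both
$I[f_k]$ and the discrete objective at $(f_k(\theta_i),D_i)$ tend to $I[f]$.

At a discrete optimum $\min_iv_i=0$, so the functions $v_{k,M}$ are uniformly bounded
and $M$-Lipschitz. We apply the previous paragraph to a convergent subsequence, and
also to the constant sequence given by any $M$-Lipschitz element of $\CC$. It follows
that $I[v_{k,M}]$ tends to the minimum of $I$ over these elements. Proposition
\ref{lip} gives the limit in $M$.
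\end{Proof}

\subsection{Convergence to the Infimum}

For a convex function $u\in W^{1,p}(\T)$, define the {\sc truncation}
\[
u_M(\theta):=\inf_{z\in\T}\{u(z)+M|\theta-z|\}.
\]
It is convex and $M$-Lipschitz, and $\inf u\le u_M\le u$. It equals $u$ wherever $u$
has a subgradient of norm at most $M$. Hence $\nabla u_M=\nabla u$ almost everywhere
outside the set $E_M:=\{|\nabla u|>M\}$. In particular $|\nabla u_M|\le|\nabla u|$
almost everywhere, and $u_M\to u$ in $W^{1,p}$.

Truncation shortens the gradient on $E_M$, but it may also rotate it. If the cost is
anisotropic, the rotation can be expensive. We control it with Lemma \ref{normal} of
the appendix.

\begin{thm}\label{nogap}
Let $\T$ be of class $C^{1,\beta}$. Then $\PP=\Penv$ in each of the following cases.
\begin{enumerate}
\item[(a)] The cost has exponents $(p,q,\alpha)$ and (\ref{range}) holds.
\item[(b)] We have $\beta p>n+\beta$, and the cost satisfies (\ref{H1}) and is bounded
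on bounded subsets of $\T\times\re^n$.
\end{enumerate}
\end{thm}
\begin{Proof}
After adding a constant we may assume $C\ge0$. Let $u\in\CC$ with $I[u]<\infty$. The
terms $v-\theta\cdot\nabla v$ define a continuous functional on $W^{1,p}$. By
Proposition \ref{lip}, it is enough to find Lipschitz functions $v_j\in\CC$ that tend
to $u$ in $W^{1,p}$ and satisfy
\begin{equation}\label{goal}
\limsup_{j\to\infty}\int_\T C(\theta,\nabla v_j)\,d\theta\le\int_\T C(\theta,\nabla u)\,d\theta.
\end{equation}

\emph{First case: either (b) holds, or (a) holds with $d(q/p-1)\le\beta q$.}
We claim that for large $M$, almost everywhere on $E_M$,
\begin{equation}\label{split}
\nabla u_M=\lambda\nabla u+e,\qquad0\le\lambda\le1,\qquad|e|\le c\,M^{r}.
\end{equation}
Here $c$ does not depend on $M$, and $r=0$ if $\beta p>d$, while $qr\le p$ otherwise.

If $\beta=0$, then $q=p$ and we take $\lambda=0$, $r=1$. If $\beta>0$, we apply Lemma
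\ref{normal} with $r=(1-\beta/m)_+$ and the following choice of $m$.
\begin{itemize}
\item If $\beta p>d$, take $m$ slightly smaller than $\beta$. Then $r=0$.
\item If $\beta p=d$, take $m$ slightly larger than $\beta$, so that $qr\le p$.
\item If $\beta p<d$, take $m=d/p$. Then $qr\le p$ is equivalent to
$d(q/p-1)\le\beta q$.
\end{itemize}
The lemma applies to $u$ and to all the $u_M$ with one constant. Since $u$ is locally
Lipschitz, $E_M$ lies in the boundary layer of the lemma when $M$ is large. At a point
of $E_M$ write $\xi=\nabla u$ and $\zeta=\nabla u_M$, and let $\nu$ be the outer normal
at a nearest boundary point. With $\lambda=|\zeta|/|\xi|$ we have
\[
e=(\zeta-|\zeta|\nu)-\lambda(\xi-|\xi|\nu).
\]
So $|e|$ is at most a constant times $M^r+(M/|\xi|)|\xi|^r\le2M^r$. This proves
(\ref{split}).

Fix $0<t<1$. On $E_M$, convexity and $C\ge0$ give
\[
C(\theta,t\nabla u_M)\le C(\theta,\nabla u)+C(\theta,0)
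+C\Big(\theta,\frac{te}{1-t}\Big).
\]
The last term is bounded if $r=0$, and it is $O(M^p)$ otherwise. Since
$M^p|E_M|\le\int_{E_M}|\nabla u|^p\to0$, the integral of the right-hand side over $E_M$
tends to zero. Outside $E_M$ we have $\nabla u_M=\nabla u$. Therefore
\[
\limsup_{M\to\infty}\int_\T C(\theta,t\nabla u_M)\,d\theta
\le t\int_\T C(\theta,\nabla u)\,d\theta+(1-t)\int_\T C(\theta,0)\,d\theta.
\]
A diagonal sequence of the functions $tu_M$, with $t\to1$, satisfies (\ref{goal}).

\emph{Second case: (a) holds with $\beta q<d(q/p-1)\le\alpha(1+\beta)$.}
Then $\alpha>0$ and $d/p>\beta$. Take coordinates centered at a point of $\T$, and let
$u^t(\theta):=u(t\theta)/t$ for $t<1$. These are Lipschitz elements of $\CC$, and they
tend to $u$ in $W^{1,p}$ as $t\to1$. By (\ref{H3}) and a change of variables,
\[
\int_\T C(\theta,\nabla u^t)\,d\theta\le t^{-n}\int_{t\T}
\Big(C(\theta,\nabla u)+c\,(1-t)^\alpha(1+|\nabla u|^q)\Big)d\theta.
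\]
On $t\T$ the distance to $\partial\T$ is $\gtrsim1-t$. We use Lemma \ref{interior} if
$\beta=0$, and Lemma \ref{normal} with $m=d/p$ if $\beta>0$. In both cases
\[
|\nabla u|^{q-p}\le c\,(1-t)^{-\frac{d(q-p)}{p(1+\beta)}}\le c\,(1-t)^{-\alpha}
\qquad\mbox{on }t\T.
\]
Thus $(1-t)^\alpha|\nabla u|^q\mathbf 1_{t\T}$ is dominated by $c|\nabla u|^p$. It
tends to zero pointwise, and (\ref{goal}) follows.
\end{Proof}

By part (b), on a convex $C^{1,1}$ domain with $p>n+1$ there is no gap even for
measurable costs of exponential growth.

\section{Examples}\label{examples}

In the screening model, $C(\theta,\xi)$ is the cost of supplying the product $\xi$ to
an agent of type $\theta$, and $-I[v]$ is the principal's profit. Costs that depend on
the type are usual in insurance and lending. A gap means that every finite catalogue,
and indeed every bounded product line, falls short of the optimal profit by a fixed
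amount.

Write $\theta=(x,y)$ and $\xi=(\xi',\xi_n)$ in $\re^{n-1}\times\re$. We consider domains
for which, after a rigid motion,
\begin{equation}\label{tip}
\{c_2|x|^{1+\beta}<y<y_0\}\subset\T\subset\{y>c_1|x|^{1+\beta}\}
\end{equation}
with constants $0<c_1\le c_2$ and $y_0>0$. A cube satisfies (\ref{tip}) with $\beta=0$,
if we place a vertex at the origin and a diagonal along the $y$-axis. For $\beta>0$, the
convex $C^{1,\beta}$ domain $\{|x|^{1+\beta}+(y-1)^2<1\}$ satisfies it. This domain is a
ball when $\beta=1$.

\begin{thm}\label{gap}
Suppose that $\T$ satisfies (\ref{tip}) and that (\ref{range}) fails. Then there are a
cost with exponents $(p,q,\alpha)$ and a function $\overline u\in\CC$ such that
\[
I[v]>I[\overline u]+1\qquad\mbox{for every Lipschitz }v\in\CC.
\]
The cost is continuous on $\overline\T\times\re^n$, and it is strictly convex and $C^1$
in $\xi$. If $p\ge(n+\beta)/(1+\beta)$, then $\overline u$ is bounded.
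\end{thm}

The proof takes up the next four subsections. Because (\ref{range}) fails, we can fix
$m$ such that
\begin{equation}\label{m}
mp<d,\qquad m-\beta>\frac dq,\qquad mq-d>\alpha(1+\beta).
\end{equation}
We use the notation $w=w(\theta):=y^{1/(1+\beta)}$ and
\[
\Gamma:=\{y>0,\ y\ge c_1|x|^{1+\beta}\},\qquad
S(x,y):=\Big(-\frac x2,\ \frac y{2^{1+\beta}}\Big),\qquad\sigma:=2^{m-1-\beta}.
\]
The map $S$ preserves $\Gamma$, halves $w$ and multiplies volumes by $2^{-d}$.

\subsection{A Convex Function with Alternating Creases}

For $k\in\mathbb Z$ consider the affine functions
\[
\ell_k(x,y):=1-2^{k(1+\beta)}y+\epsilon(-2)^kx_1,\qquad\mbox{so that }
\ell_k\circ S=\ell_{k-1}.
\]
Fix $0<\epsilon\le c_1^{1/(1+\beta)}/10$. With $z=2^{k(1+\beta)}y$ we have
$|\ell_k-(1-z)|\le\max\{1,z\}/10$ on $\Gamma$. Hence, on $\Gamma$,
\begin{equation}\label{zones}
\ell_k\ge\tfrac18\ \mbox{ if }z\le\tfrac34,\qquad
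\ell_k\le-\tfrac18\ \mbox{ if }z\ge\tfrac54.
\end{equation}
The layers $\{3/4<z<5/4\}$ that correspond to different $k$ are disjoint.

Let $h$ be a smooth convex function with $h(t)=t_+$ for $|t|\ge\eta$. The number
$\eta\in(0,1/10)$ will be chosen in Lemma \ref{columns}. Define
\[
u:=\sum_{k\in\mathbb Z}\sigma^k\big(h(\ell_k)-\mathbf 1_{\{k<0\}}\big)
\qquad\mbox{on }\Gamma,
\]
and let $u^0$ be the same sum with $t_+$ in place of $h(t)$. Near any point of $\Gamma$,
the terms with $k$ large vanish. Those with $-k$ large are linear, with gradients
\[
\sigma^k\nabla\ell_k=\big(\epsilon(-1)^k2^{k(m-\beta)}e_1,\ -2^{km}\big).
\]
These are summable as $k\to-\infty$ because $m>\beta$. So $u$ is smooth and convex on
$\Gamma$, and $\partial_yu<0$. A shift of the index gives
\begin{equation}\label{self}
u\circ S=\sigma u+1,\qquad u^0\circ S=\sigma u^0+1.
\end{equation}

Let $Y(x,t)$ be the solution $y$ of $u(x,y)=t$, when there is one. The slope of the
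level sets of $u$ is $s:=-\nabla_xu/\partial_yu$. The set
$\Gamma\cap\{1/2\le w\le1\}$ is compact, and $w$ is bounded on $\T$. Thus (\ref{self})
implies that on $\T$
\begin{equation}\label{sizes}
-\partial_yu\asymp w^{-m},\qquad|\nabla_xu|\lesssim w^{\beta-m},\qquad
|s|+y|\nabla s|\lesssim w^\beta.
\end{equation}
In particular $\int_\T|\nabla u|^p\lesssim\sum_{k\ge0}2^{k(mp-d)}<\infty$. So
$\overline u:=u-\inf_\T u$ belongs to $\CC$. If $p\ge d/(1+\beta)$, then $m<1+\beta$ and
$\sigma<1$, and (\ref{self}) shows that $\overline u$ is bounded.

Put $t_k:=u^0(0,2^{-k(1+\beta)})$. This sequence is increasing, and
$t_{k+1}=\sigma t_k+1$. The creases $\{\ell_k=0\}$ are tilted in alternate directions so
that consecutive affine pieces of $u$ have overlapping ranges. The next lemma makes this
precise.

\begin{lemma}\label{columns}
One can choose $\eta>0$, $\rho>0$, a closed ball $B_0\subset\{|x|\le2\rho\}$ and a
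compact interval $J_0$ with $t_0$ in its interior so that the following holds. Let
$B_k:=(-1/2)^kB_0$ and $J_{k+1}:=\sigma J_k+1$ for $k\in\mathbb Z$.
\begin{enumerate}
\item[(i)] The box $W:=\{|x|\le2\rho\}\times[3/4,5]$ lies in $\{y>c_2|x|^{1+\beta}\}$.
\item[(ii)] $Y$ is defined on $\{|x|\le2\rho\}\times J_0$, and the corresponding points
$(x,Y(x,t))$ form a subset $Z_0$ of $W$.
\item[(iii)] $J_{k-1}$ lies strictly to the left of $J_k$. For $x\in B_k$, the function
$Y(x,\cdot)$ is defined and affine on the convex hull of $J_{k-1}\cup J_k$, and the
corresponding points lie in $S^kW$.
\end{enumerate}
\end{lemma}
\begin{Proof}
Take $\rho$ so small that (i) holds and $u^0(x,3/4)>t_0>u^0(x,5/4)$ for $|x|\le2\rho$.
By (\ref{zones}), $u=u^0$ at these two heights. So (ii) holds for every $\eta$ once $J_0$
is short enough.

By (\ref{self}) it suffices to prove (iii) for $k=0$. On
$\Gamma\cap\{\ell_{-1}\ge0\ge\ell_0\}$ the function $u^0$ is affine, with gradient
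\[
\sum_{k<0}\sigma^k\nabla\ell_k=(-\epsilon a_1e_1,-a_2),\qquad
a_1=\frac1{2^{m-\beta}+1},\quad a_2=\frac1{2^m-1}.
\]
The vertical line over $x=-\rho e_1$ meets $\{\ell_{-1}=0\}$ at
$y=2^{1+\beta}+2^\beta\epsilon\rho$, and it meets $\{\ell_0=0\}$ at $y=1-\epsilon\rho$.
Both points lie in $W$. The values of $u^0$ there are
\[
t_{-1}-\epsilon\rho(2^\beta a_2-a_1)<t_{-1}\qquad\mbox{and}\qquad
t_0+\epsilon\rho(a_1+a_2)>t_0,
\]
since $2^\beta a_2>2^{\beta-m}>a_1$. So on the open segment between the two points, $u^0$
takes all values in a neighborhood of $[t_{-1},t_0]$.

Now choose a small ball $B_0$ around $-\rho e_1$ and a short interval $J_0$. Then (iii)
holds for $u^0$, and the points involved form a compact subset of
$W\cap\{\ell_{-1}>0>\ell_0\}$. If $\eta$ is small, $u=u^0$ on this subset.
\end{Proof}

\subsection{Convex Functions with Almost the Same Level Sets}

Define
\[
T(\theta,\xi):=\xi'+\xi_n\,s(\theta).
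\]
This vector vanishes exactly when $\xi$ is a multiple of $\nabla u(\theta)$. From now on
$k$ is so large that $S^kW\subset\T$, which is possible by (\ref{tip}). Put
$Z_k:=S^kZ_0$. Then $|Z_k|\asymp2^{-kd}$, and $w\asymp2^{-k}$ on $Z_k$.

Let $\psi_0$ be a smooth probability density supported in $J_0$. Let $\psi_{k+1}$ be the
density obtained from $\psi_k$ through the map $t\mapsto\sigma t+1$. For a convex function
$v$ on $\T$, set $V(x,t):=v(x,Y(x,t))$. Almost everywhere,
\[
\partial_tV=\frac{\partial_yv}{\partial_yu},\qquad\nabla_xV=T(\theta,\nabla v).
\]
We measure the steepness of $v$ relative to $u$ by
\[
R_k(v):=\frac1{|B_k|}\int_{B_k}\int_{J_k}\partial_tV(x,t)\,\psi_k(t)\,dt\,dx.
\]
This is the mean of $\partial_yv/\partial_yu$ for a bounded probability density on $Z_k$.
Hence $R_k(u)=1$. By (\ref{sizes}), $R_k(v)\to0$ if $v$ is Lipschitz.

\begin{prop}\label{rigid}
There is a constant $c$ such that, for all large $k$ and every convex $v$,
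\[
R_{k+1}(v)\ge R_k(v)-c\,2^{kd}\int_{Z_k}w^{m-\beta}\,|T(\theta,\nabla v)|\,d\theta.
\]
\end{prop}
\begin{Proof}
Define $R_k'(v)$ like $R_k(v)$, with $B_{k+1}$ in place of $B_k$. For $x\in B_{k+1}$,
Lemma \ref{columns}(iii) shows that $V(x,\cdot)$ is convex on the convex hull of
$J_k\cup J_{k+1}$. Its derivative is nondecreasing, so $R_{k+1}(v)\ge R_k'(v)$.

It remains to compare $R_k$ with $R_k'$. Consider first $k=0$ and any Lipschitz function
$v$ on $W$. We integrate by parts in $t$ and use the Poincar\'e inequality on
$\{|x|\le2\rho\}$, which contains $B_0$ and $B_1$. This gives
\begin{align*}
|R_0(v)-R_0'(v)|&\le\int_{J_0}|\psi_0'(t)|\,
\bigg|\frac1{|B_0|}\int_{B_0}V\,dx-\frac1{|B_1|}\int_{B_1}V\,dx\bigg|\,dt\\
&\lesssim\int_{J_0}\int_{|x|\le2\rho}|\nabla_xV|\,dx\,dt
\ \lesssim\ \int_{Z_0}|T(\theta,\nabla v)|\,d\theta.
\end{align*}
For general $k$, apply this to $\tilde v:=\sigma^{-k}\,v\circ S^k$. By (\ref{self}) we have
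$R_0(\tilde v)=R_k(v)$, $R_0'(\tilde v)=R_k'(v)$ and
\[
|T(\theta,\nabla\tilde v(\theta))|=2^{-k(m-\beta)}\,|T(S^k\theta,\nabla v(S^k\theta))|.
\]
A change of variables completes the proof.
\end{Proof}

\subsection{The Cost}

We need a penalty that controls $T$, grows at most like $|\xi|^q$, and is H\"older in
$\theta$. We first define it on a convex set that contains the gradients of $u$, and then
extend it by inf-convolution.

Let $\gamma:=1-\beta/m\in(0,1]$. By (\ref{sizes}), for $c_3$ large enough the closed convex
set
\[
\Pi:=\{\pi\in\re^n\mid\pi_n\le0,\ |\pi'|\le c_3|\pi_n|^\gamma\}
\]
contains $\nabla u(\theta)$ for all $\theta\in\T$. It also contains $0$. By (\ref{m}) we
can fix $\kappa>0$ so small that
\[
\alpha_1:=\frac{mq-d-\kappa(1+q/\gamma)}{1+\beta}>\alpha.
\]
Put $\alpha_2:=\min\{\alpha_1,1\}$, so that $\alpha_2>0$ and $\alpha_2\ge\alpha$. Define
\begin{align*}
\Phi(\theta,\pi)&:=w^{-d-\kappa}\big(w^{m-\beta}|T(\theta,\pi)|-w^\kappa\big)_+,\\
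G(\theta,\xi)&:=\min_{\pi\in\Pi}\big\{\Phi(\theta,\pi)+|\xi-\pi|^q\big\}.
\end{align*}

\begin{prop}\label{penalty}
The function $G$ is convex and $C^1$ in $\xi$. It satisfies $0\le G\le|\xi|^q$ and
$G(\theta,\nabla u(\theta))=0$. Moreover, on $\T$,
\begin{align}
|G(\theta,\xi)-G(\theta',\xi)|&\lesssim|\theta-\theta'|^{\alpha_2}|\xi|^q,\label{holder}\\
w^{m-\beta}|T(\theta,\xi)|&\lesssim w^\kappa+w^{d+\kappa}G(\theta,\xi)
+w^{m-\beta}G(\theta,\xi)^{1/q}.\label{control}
\end{align}
\end{prop}
\begin{Proof}
As an inf-convolution of convex functions, $G(\theta,\cdot)$ is convex. At each point it is
touched from above by a differentiable function, so it is $C^1$. The choice
$\pi=\nabla u(\theta)$ gives $G(\theta,\nabla u)=0$. The choice $\pi=0$ gives
$G\le|\xi|^q$, and so a minimizing $\pi$ satisfies $|\pi|\le2|\xi|$. For such a $\pi$, both
$\Phi(\theta,\pi)$ and $|\xi-\pi|^q$ are at most $G(\theta,\xi)$. Since $s$ is bounded,
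$|T(\theta,\xi)-T(\theta,\pi)|\lesssim|\xi-\pi|$, and (\ref{control}) follows.

For (\ref{holder}) it is now enough to show that, for $\pi\in\Pi$,
\begin{equation}\label{holderphi}
|\Phi(\theta,\pi)-\Phi(\theta',\pi)|\lesssim|\theta-\theta'|^{\alpha_2}|\pi|^q.
\end{equation}
Put $H:=w^{m-\beta}|T(\theta,\pi)|$ and $r:=w^m|\pi|$. Since $m\gamma=m-\beta$, the
definition of $\Pi$ gives $w^{m-\beta}|\pi'|\le c_3r^\gamma$. Together with (\ref{sizes}),
this yields
\[
H+y|\nabla_\theta H|\lesssim r^\gamma+r
\]
almost everywhere. Where $\Phi>0$ we have $H>w^\kappa$, and hence
$r\gtrsim w^{\kappa/\gamma}$. Thus $1+r\lesssim(rw^{-\kappa/\gamma})^q$ at these points.
Therefore, almost everywhere on $\{\Phi>0\}$,
\[
\Phi+y|\nabla_\theta\Phi|\lesssim w^{-d-\kappa}(1+r)
\lesssim w^{mq-d-\kappa(1+q/\gamma)}|\pi|^q\lesssim y^{\alpha_2}|\pi|^q.
\]
The function $\Phi(\cdot,\pi)$ is locally Lipschitz, and its gradient vanishes almost
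everywhere on $\{\Phi=0\}$. So the final bound holds almost everywhere on $\T$.

Let $y$ be the larger of the heights of $\theta$ and $\theta'$. If
$|\theta-\theta'|\ge y/2$, then (\ref{holderphi}) follows from the bound on $\Phi$.
Otherwise the segment from $\theta$ to $\theta'$ stays at heights between $y/2$ and $y$,
and it follows from the bound on $\nabla_\theta\Phi$.
\end{Proof}

\subsection{The Gap}

We can now prove Theorem \ref{gap}. Let
$E:=1+\int_\T(\overline u+|\nabla u|^p)\,d\theta$. Suppose that $v$ is convex and
$\int_\T G(\theta,\nabla v)\,d\theta\le E$. By (\ref{control}) and H\"older's inequality,
\[
2^{kd}\int_{Z_k}w^{m-\beta}|T(\theta,\nabla v)|\,d\theta\lesssim
2^{-k\kappa}(1+E)+2^{-k(m-\beta-d/q)}E^{1/q}.
\]
The right-hand side is summable, by (\ref{m}). So Proposition \ref{rigid} provides an
index $k_0$, independent of $v$, such that
\begin{equation}\label{chain}
R_k(v)\ge R_{k_0}(v)-\tfrac14\qquad\mbox{for all }k\ge k_0.
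\end{equation}

Choose $\chi\in C_c^\infty(\T)$ with $\chi\ge0$ and $\chi=1$ on $Z_{k_0}$. The difference
$|R_{k_0}(v)-1|$ is at most a constant times $\|\nabla v-\nabla u\|_{L^p(Z_{k_0})}$. So we
can fix $\Lambda_0$ so large that
\begin{equation}\label{anchor}
\Lambda_0\int_\T\chi\,|\nabla v-\nabla u|^p\,d\theta\le E\qquad\mbox{implies}\qquad
R_{k_0}(v)\ge\tfrac34.
\end{equation}
The cost is
\[
C(\theta,\xi):=\theta\cdot\xi+|\xi|^p+G(\theta,\xi)
+\Lambda_0\,\chi(\theta)\,|\xi-\nabla u(\theta)|^p.
\]
Its first term is taken in the original coordinates, so that it cancels the corresponding
term of $L$. Recall that $1<p\le q$ and that $u$ is smooth on the support of $\chi$. By
Proposition \ref{penalty}, the cost has exponents $(p,q,\alpha)$ and the stated regularity.

With this cost,
\[
I[v]=\int_\T\Big(v+|\nabla v|^p+G(\theta,\nabla v)
+\Lambda_0\,\chi\,|\nabla v-\nabla u|^p\Big)d\theta,
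\qquad I[\overline u]=E-1.
\]
All four terms are non-negative on $\CC$. If $v\in\CC$ and $I[v]\le E$, then (\ref{chain})
and (\ref{anchor}) give $R_k(v)\ge1/2$ for all $k\ge k_0$. So $v$ is not Lipschitz. This
proves Theorem \ref{gap}, and with it Theorem \ref{main}.\hfill$\Box$

\subsection{Uniformly Bounded Functions on a Cube}

\begin{cor}\label{cube}
Let $\T=(a,b)^n$ with $n\ge2$, and let $2\le p<q$. There are a number $K$ and a continuous
cost, strictly convex and $C^1$ in $\xi$ and satisfying (\ref{H1}) and (\ref{H2}), such
that
\[
\inf\{I[v]\mid v\in\CC,\ v\le K\}<\Penv.
\]
\end{cor}
\begin{Proof}
For $n=2$, apply Theorem \ref{gap} with $\alpha=\beta=0$ and take $K=\sup\overline u$. For
$n>2$, let $\theta''$ and $\xi''$ denote the last $n-2$ coordinates, and add
$\theta''\cdot\xi''+|\xi''|^p$ to the planar cost. Extend $\overline u$ so that it does not
depend on $\theta''$. If $v\in\CC$ is Lipschitz, the planar inequality holds on each slice
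$\{\theta''=\mbox{const}\}$. Fubini's theorem gives $I[v]\ge I[\overline u]+(b-a)^{n-2}$.
\end{Proof}

\begin{rem}
A uniform bound on the admissible functions is therefore not sufficient for the extension
suggested in \cite[Remark 2.3]{EM}, even for convex Lagrangians whose growth is arbitrarily
close to quadratic. The convergence theorem of \cite{EM} assumes bounded gradients and is
not affected.
\end{rem}

\section{Conclusions}

For type-dependent convex costs with exponents $(p,q,\alpha)$ on convex $C^{1,\beta}$
domains, inequality (\ref{range}) is the exact limit of approximation by finite affine
envelopes. Inside this range, and for continuous costs, the algorithm of \cite{EM} reaches
the infimum if one first refines the grid and then relaxes the gradient bound. Outside it,
there are strictly convex costs for which no method that returns admissible Lipschitz
functions can produce a minimizing sequence.

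When $p\ge(n+\beta)/(1+\beta)$, our examples show that a uniform bound on the functions does
not enlarge the range. We have not determined the threshold for bounded functions when $p$
is smaller, nor have we treated Dirichlet conditions.

\appendix
\section{Gradient estimates for convex functions}

We use repeatedly the monotonicity of the subdifferential: if $\xi_i\in\partial u(\theta_i)$,
then $(\xi_1-\xi_2)\cdot(\theta_1-\theta_2)\ge0$. We write
$\delta(\theta):=\dist(\theta,\partial\T)$.

\begin{lemma}\label{interior}
If $u\in W^{1,p}(\T)$ is convex and $\xi\in\partial u(\theta)$, then
$|\xi|\lesssim\delta(\theta)^{-n/p}\,\|\nabla u\|_{L^p}$.
\end{lemma}
\begin{Proof}
By monotonicity, $|\nabla u(z)|\ge|\xi|/2$ at almost every $z$ with
$(z-\theta)\cdot\xi\ge|z-\theta||\xi|/2$. These points fill a fixed fraction of the ball of
radius $\delta(\theta)$ around $\theta$.
\end{Proof}

\begin{lemma}\label{normal}
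Let $\T$ be of class $C^{1,\beta}$ with $\beta>0$. Let $m>0$ satisfy
\[
m\ne\beta\qquad\mbox{and}\qquad mp\ge d+(n-1)(\beta-m)_+,
\]
and put $r:=(1-\beta/m)_+$. Let $u\in W^{1,p}(\T)$ be convex and $\xi\in\partial u(\theta)$.
Then
\begin{equation}\label{size}
|\xi|\lesssim\delta(\theta)^{-m/(1+\beta)}\,\|\nabla u\|_{L^p}.
\end{equation}
Suppose in addition that $\delta(\theta)$ is smaller than a constant that depends only on
$\T$. If $\nu$ is the outer unit normal at a boundary point nearest to $\theta$, then
\begin{equation}\label{angle}
\big|\,\xi-|\xi|\nu\,\big|\lesssim(1+\|\nabla u\|_{L^p})(1+|\xi|^r).
\end{equation}
\end{lemma}
\begin{Proof}
For large $M$ the truncation $u_M$ agrees with $u$ near $\theta$, and
$\|\nabla u_M\|_{L^p}\le\|\nabla u\|_{L^p}$. So we may assume that $u$ is Lipschitz. Then
\[
A:=\sup\big\{|\xi|\,\delta(\theta)^{m/(1+\beta)}\ \big|\ \theta\in\T,\ \xi\in\partial u(\theta)\big\}
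\]
is finite, and we may assume $A>0$. Put $\mu:=(m-\beta)_+=mr$, and note that $\mu<m$.

At a boundary point, take orthonormal coordinates $(x,y)$ with the $y$-axis along the inner
normal. The boundary is locally a $C^{1,\beta}$ graph, uniformly in the point. So there are
constants $K,y_1>0$, depending only on $\T$, such that every point with $y>0$ and
$K|x|^{1+\beta}\le y\le y_1$ lies in $\T$ and satisfies $\delta(x,y)\gtrsim y$. Let
\[
\Omega:=\{y>0,\ 2K|x|^{1+\beta}\le y\le y_1/2\},
\]
and fix $w_1\in(0,1]$ with $2Kw_1^{1+\beta}\le y_1/2$.

\emph{Step 1.} We show that for $\theta\in\Omega$, $\xi\in\partial u(\theta)$ and every
number $0<w\le w_1$,
\begin{equation}\label{tangent}
|\xi'|+(\xi_n)_+\lesssim w^\beta|\xi|+Aw^{-\mu}.
\end{equation}
Monotonicity between $\theta=(x,y)$ and $(x,y_1)$ gives $(\xi_n)_+\lesssim A$. For a unit
vector $\tau\in\re^{n-1}$, consider the curve
\[
\theta(t):=\theta+(t\tau,\,2Kt^{1+\beta}),\qquad0\le t\le w_1.
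\]
Since $|x+t\tau|^{1+\beta}\le2|x|^{1+\beta}+2t^{1+\beta}$, the curve lies in $\T$ and
$\delta(\theta(t))\gtrsim t^{1+\beta}$. Choose $\xi(t)\in\partial u(\theta(t))$ with
$\xi(0)=\xi$. Then $|\xi(t)|\lesssim At^{-m}$ for $t>0$. For $0\le t_1<t_2\le w_1$,
monotonicity gives
\[
\xi'(t_1)\cdot\tau\le\xi'(t_2)\cdot\tau+4K\,t_2^\beta\big(|\xi(t_1)|+|\xi(t_2)|\big),
\]
where the prime still denotes the first $n-1$ components. We add these inequalities along
the sequence $0,w,2w,\dots,2^Jw$, where $w_1/2<2^Jw\le w_1$. As $m\ne\beta$, we obtain
\[
\xi'\cdot\tau\lesssim A+w^\beta|\xi|+A\sum_{j=0}^J(2^jw)^{\beta-m}
\lesssim w^\beta|\xi|+Aw^{-\mu}.
\]
Since $\tau$ is arbitrary, this proves (\ref{tangent}).

\emph{Step 2.} We show that $A\lesssim\|\nabla u\|_{L^p}$, which is (\ref{size}). Choose
$\theta$ and $\xi\in\partial u(\theta)$ with $|\xi|\ge Aw^{-m}/2$, where
$\delta:=\delta(\theta)$ and $w:=\delta^{1/(1+\beta)}$. If $\delta$ exceeds a fixed constant,
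the claim follows from Lemma \ref{interior}. So we may assume that $\delta$ is as small as we
need.

In coordinates centered at a nearest boundary point we have $\theta=(0,\delta)$. For a small
constant $c$, the cylinder $\{|x|\le cw,\ \delta/2\le y\le\delta\}$ lies in $\Omega$. All
subgradients there have norm $\lesssim Aw^{-m}$. By (\ref{tangent}), their $x$-components have
norm $\lesssim Aw^{-\mu}$, and also $(\xi_n)_+\lesssim Aw^{-\mu}$. Since $\mu<m$ and $w$ is
small, this forces $\xi_n\le-Aw^{-m}/4$. By convexity,
\[
u(0,\delta/2)-u(0,\delta)\ge Aw^{-m}\delta/8.
\]
The bound on the $x$-components now shows that, for a small constant $c'\le c$,
\[
u(x,\delta/2)-u(x,\delta)\ge Aw^{-m}\delta/16\qquad\mbox{if }\
|x|\le c'w^{\mu-m}\delta=c'w^{1+(\beta-m)_+}.
\]
We apply Jensen's inequality on each of these vertical segments and integrate in $x$. This
gives
\[
\|\nabla u\|_{L^p}^p\gtrsim(Aw^{-m})^p\,\delta\,w^{(n-1)(1+(\beta-m)_+)}
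=A^p\,w^{\,d+(n-1)(\beta-m)_+-mp}\ge A^p.
\]

\emph{Step 3.} Let $\delta(\theta)\le y_1/2$. In coordinates centered at a nearest boundary
point, $\theta\in\Omega$ and $\nu=(0,-1)$. Hence
\[
\big|\,\xi-|\xi|\nu\,\big|\le2\dist(\xi,\re_+\nu)\le2\big(|\xi'|+(\xi_n)_+\big).
\]
If $m>\beta$, take $w=\min\{w_1,|\xi|^{-1/m}\}$ in (\ref{tangent}). If $m<\beta$, then $\mu=0$
and we let $w\to0$. In both cases Step 2 gives (\ref{angle}).
\end{Proof}

\end{document}
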